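# rTop-$k$ under Noise: Minimax Rates for Every Noise Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rTop-$k$ sparsifier sends a random subset of the $r$ largest entries of a stochastic gradient. It was derived from a sparse Bernoulli model in which a node can tell large entries from small ones without error. We ask what happens when noise makes the two kinds of entries overlap. For every noise distribution, sparsity level and number of nodes, and every bandwidth above a logarithmic floor, we determine the minimax risk up to universal constants. A version of rTop-$k$ always attains it, with a value of $r$ that depends on the noise and can be far from the sparsity $s$. The lower bound rests on a data processing inequality that requires no tail condition on the score. For Gaussian noise in dimension $d$, the bandwidth needed for centralized accuracy is not monotone in the noise level. It falls from about $s$ bits to about $s^{4/3}d^{-1/3}$ bits before rising to $d$.

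## I. Introduction

Distributed training requires nodes to exchange very long gradient vectors, and sparsification is a standard way to shorten the messages. A node may send its largest entries, a random set of entries, or a sample weighted by magnitude [1]–[3].

Barnes, Inan, Isik and Özgür [4] proposed choosing among such rules by solving an estimation problem. They model a gradient as a vector of $d$ independent Bernoulli variables whose means sum to at most $s$, with a one standing for a large entry. They show that sending a random subset of the ones is optimal up to logarithmic factors, and that about $s\log d$ bits per node give centralized accuracy. This led them to rTop-$k$. It also sets their model apart from the sparse Gaussian location model, where the required bandwidth grows linearly in $d$ [5], [6].

The analysis in [4] allows additive perturbations confined to $[-\frac12,\frac12]$. Rounding removes such perturbations exactly, so a node still knows which of its entries are ones. Real gradients have no gap between large and small entries, which raises the question studied here. *When a node can no longer identify the ones, is thresholding followed by subsampling still optimal, and how many bits are needed?*

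Earlier results do not settle this. The general lower bounds in [6]–[8] summarize the score by a variance or an Orlicz norm. They are tight for several canonical models, but we will see that the variance and sub-Gaussian bounds can both be loose here by polynomial factors. The optimality results in [3], [9] compare sparsifiers only with other unbiased sparsifiers, and the aggregation bounds in [10] concern exactly sparse data. Thresholding is known to be effective for censoring sensors [11], for binary hypothesis testing [12], and for coding sparse sources [13]. We know of no earlier minimax characterization for this estimation problem that is uniform over noise distributions.

Our contributions are the following.

- We give one formula for the minimax risk, tight up to constants that do not depend on the noise. It holds for any number of nodes and is attained by a version of rTop-$k$.
- We prove a data processing inequality showing that, up to constants, no encoder extracts more information per bit than thresholding and subsampling do. It also shows that interaction gains at most a constant factor for large samples and a logarithmic factor in general.
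- We evaluate the formula for uniform, Laplace and Gaussian noise. For a fixed noise distribution, we show that $o(d)$ bits give centralized accuracy exactly when a $\chi^2$-divergence is infinite.

## II. Approach and Main Results

### A. The Noisy Sparse Bernoulli Model

Let $P_0$ and $P_1$ be any two known distributions on $\mathbb R$, and put $P_\vartheta=(1-\vartheta)P_0+\vartheta P_1$. Nodes $i=1,\dots,n$ observe independent vectors

$$
Y_i\sim\prod_{j=1}^d P_{\theta_j},\qquad \theta\in\Theta=\Big\{\theta\in[0,1]^d:\sum_j\theta_j\le s\Big\},\tag{1}
$$

where $d\ge2$ and $1\le s\le d$. The main example is $Y_{ij}=X_{ij}+Z_{ij}$, with $X_{ij}\sim\mathrm{Bern}(\theta_j)$ and i.i.d. noise $Z_{ij}$. Then $P_0$ and $P_1$ are the laws of $Z$ and $1+Z$.

As in [4], each node independently maps its sample to a $k$-bit message $M_i$, possibly at random. A server forms an estimate $\hat\theta$ from the messages. The minimax risk is

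$$
R=\inf_{\text{encoders},\,\hat\theta}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\|\hat\theta-\theta\|_2^2 .
$$

In place of the condition $k\ge2\log d$ of [4], we assume throughout that

$$
k\ge k_0:=8\log_2\!\big(4d\log_2(16nd)\big).\tag{2}
$$

The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. Information is measured in nats.

### B. Information Retained by Sparsification

Set $p=s/(2d)\le\frac12$, and let $\phi=d(P_1-P_0)/dP_p$ be the score of one entry at $\vartheta=p$. Writing $\mathbb E_\vartheta$ for expectation under $P_\vartheta$, we have

$$
\frac{dP_\vartheta}{dP_p}=1+(\vartheta-p)\phi,\qquad \mathbb E_p\phi=0,\qquad \mathbb E_p|\phi|\le2,\qquad|\phi|\le\frac1p.\tag{3}
$$

Let $\phi^*:(0,1]\to[0,1/p]$ be the nonincreasing rearrangement of $|\phi|$ under $P_p$. To break ties, we attach an independent uniform variable to each entry and treat it as part of the entry. Each entry $y$ then has a *rank* $w(y)$, uniform on $(0,1)$ under $P_p$, such that $|\phi(y)|=\phi^*(w(y))$ almost surely.

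Suppose a node keeps the entries of rank at most $r/d$, for a real $r\in[1,d]$. Their positions cost about $r\ln(ed/r)$ bits, so it can afford to send a fraction

$$
\pi_r=\min\Big\{1,\frac{k}{r\ln(ed/r)}\Big\}
$$

of them. With $\Phi(x)=x\ln(1+x)$, define

$$
D_r(\delta)=\pi_r\int_0^{r/d}\Phi\big(\delta\phi^*(w)\big)\,dw,\qquad D(\delta)=\max_{1\le r\le d}D_r(\delta).\tag{4}
$$

The quantity $D_r(\delta)$ measures how much of the divergence between $P_{p+\delta}$ and $P_p$ survives sparsification. The function $\Phi$ is convex and increasing, and

$$
t\,\Phi(x)\le\Phi(tx)\le t^2\Phi(x)\qquad(t\ge1).\tag{5}
$$

The functions $D_r$ and $D$ inherit (5). Finally, put

$$
\Lambda(\delta)=\ln(e+\delta/p),\qquad \delta_r=\max\{\delta\in(0,1]:nD_r(\delta)\le\Lambda(\delta)\},\qquad \rho(\delta)=\min\{d\delta^2,s\delta\}.
$$

Define $\delta_*$ in the same way from $D$. Each ratio $D_r/\Lambda$ is continuous, and is strictly increasing unless it vanishes. Hence $\delta_*=\min_r\delta_r$.

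### C. Theoretical Results and Discussion

**Theorem 1 (upper bound).** *For all $P_0,P_1$ and all $r\in[1,d]$, Algorithm 1 with parameter $r$ satisfies*

$$
\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|_2^2\le C\rho(\delta_r).
$$

The algorithm appears in Section III and the proof in Section V. No shared randomness is used.

**Theorem 2 (lower bound).** *The following hold for all $P_0,P_1$.*

*(a) We have $R\ge c\rho(\delta_*)$, even if shared randomness is allowed. Therefore*

$$
R\asymp\min\{d\delta_*^2,\ s\delta_*\}.
$$

*(b) Fix $r$. Suppose each node independently draws a set of coordinates that does not depend on its sample and contains each $j$ with probability at most $2\pi_r$. Suppose its message depends only on this set and on the positions and values of the entries in it of rank at most $r/d$. Then every estimator has worst-case risk at least $c\rho(\delta_r)$.*

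The proof is in Section VI. The next result, proved in Section VII, covers interaction. In a blackboard protocol, nodes take turns writing bits that everyone can read.

**Theorem 3 (interactive lower bound).** *Every blackboard protocol that writes at most $nk$ bits has worst-case risk at least $c\rho(\delta_*)/\Lambda(\delta_*)$.*

The formula simplifies when $n$ is large. Define the retained Fisher information by

$$
F_r=\pi_r\int_0^{r/d}\phi^*(w)^2\,dw,\qquad F=\max_rF_r .
$$

**Corollary 1 (large samples).** *If $np^2F\ge2$, the minimax risk is of order $d/(nF)$, with or without interaction. Likewise, $\rho(\delta_r)\asymp d/(nF_r)$ if $np^2F_r\ge2$.*

*Proof.* For $\delta\le p$ we have $\delta|\phi|\le1$, so $\delta^2F\ln2\le D(\delta)\le\delta^2F$. Also $1\le\Lambda(\delta)<2\ln2$. Thus $nD(p)>\Lambda(p)$, which gives $\delta_*<p$ and $\delta_*^2\asymp1/(nF)$. The same argument applies to each $r$. ∎

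For $k\ge d$ we have $F=\mathbb E_p\phi^2$, and the proof of Theorem 2(a) does not use the message length. This case therefore also gives the centralized risk.

The parameter $r$ runs between two familiar schemes. The choice $r=d$ is random sparsification. Let $r_0$ be the largest $r$ with $\pi_r=1$, so that $r_0\ln(ed/r_0)=\min\{k,d\}$. The choice $r=r_0$ is the threshold form of top-$k$. Since $\phi^*$ is nonincreasing and $\pi_r\le k/r$,

$$
D_{r_0}\le D\le\ln(ed/r_0)\,D_{r_0},\qquad F_{r_0}\le F\le\ln(ed/r_0)\,F_{r_0}.\tag{6}
$$

In this model, subsampling is thus worth at most a logarithmic factor in the number of nodes. Section IV gives an example in which both extreme choices lose unbounded factors.

All of these results assume a known noise distribution that is the same in every coordinate. For interactive protocols with small samples, they determine the risk only up to the factor $\Lambda(\delta_*)\le\ln(e+2d/s)$. Some gap is to be expected, since interaction saves a logarithmic factor in other sparse models [14].

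## III. The rTop-$k$ Algorithm for Noisy Entries

Our encoder departs from [4] in three ways. It orders entries by $|\phi|$, it uses a fixed threshold in place of the $r$th order statistic, and it subsamples through a window described by a short seed. Positions can then be coded relative to the window. Seeds are used for a similar purpose in [15].

Fix $r$, and put $u=r/d$ and $\ell_{\max}=\lceil\log_2(8nd)\rceil$.

**Definition 1 (thresholding).** An entry $y$ *passes* if $w(y)\le u$. Its *level* $\ell(y)$ is then the largest $\ell\in\{1,\dots,\ell_{\max}\}$ with $w(y)\le u2^{1-\ell}$. Its rounded score and its cost are

$$
\tilde\phi(y)=\phi^*\big(u2^{1-\ell(y)}\big),\qquad \operatorname{cost}(y)=\lceil\log_2(1/u)\rceil+3+2\lfloor\log_2\ell(y)\rfloor .
$$

Both are zero if $y$ does not pass. Note that $\tilde\phi\le|\phi|$.

**Definition 2 (random window).** Let $q=2^{\lceil\log_2d\rceil}$ and $m=\lceil\pi_rq/200\rceil$. Label the elements of the field $\mathbb F_q$ by $1,\dots,q$. Draw a uniform seed $(\alpha,\beta)\in\mathbb F_q^2$ with $\alpha\ne0$. The *position* of $j\in[d]$ is the label of $\alpha j+\beta$. The window $\mathcal W$ consists of the coordinates whose position is at most $m$.

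If $\delta_r=1$, the server outputs $\hat\theta=0$. Otherwise put $\delta=\delta_r$ and

$$
f(y)=\operatorname{sign}(\phi(y))\ln\big(1+\delta\tilde\phi(y)\big),\qquad \mu=\delta(\mathbb E_1f-\mathbb E_0f)=\delta\,\mathbb E_p|f\phi| .
$$

We show in Section V that $\mu>0$.

> **Algorithm 1: rTop-$k$ for noisy entries**
>
> **At node $i$:**
> 1. Draw a window $\mathcal W_i$.
> 2. If $\sum_{j\in\mathcal W_i}\operatorname{cost}(Y_{ij})>k/2$, send an overflow flag.
> 3. Otherwise send the seed and, for each passing entry in $\mathcal W_i$, its position, its level and the sign of its score.
>
> **At the server, for each coordinate $j$:**
> 1. Call node $i$ *usable* if it did not overflow, $j\in\mathcal W_i$, and $\sum_{j'\in\mathcal W_i\setminus\{j\}}\operatorname{cost}(Y_{ij'})\le k/4$.
> 2. Let $N$ be the number of usable nodes. If $N=0$, output $\hat\theta_j=0$.
> 3. Otherwise compute $\tilde\theta_j=\frac{\delta}{N\mu}\sum_{i\text{ usable}}\big(f(Y_{ij})-\mathbb E_0f\big)$ and $\kappa=\Lambda(\delta)/(N\mu)$.
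> 4. Output $\hat\theta_j=\tilde\theta_j$ if $\delta\le p$, and $\hat\theta_j=\big(\tilde\theta_j-(2+\kappa)\delta\big)_+$ if $\delta>p$.

The last step is soft thresholding, the usual device for estimation over an $\ell_1$ ball [16].

### A. Meeting the Budget without Bias

Discarding only the overflowing messages would bias the estimate, since a passing entry makes overflow more likely. The server avoids this by deciding usability from the other coordinates. As in distributed simulation [17], it ends up with exact samples.

**Proposition 1.** *Each message fits in $k$ bits. For every $\theta\in\Theta$ and every $j$, we have $N\sim\mathrm{Bin}(n,\nu)$ for some $\nu\ge\pi_r/400$. Given the set of usable nodes, their entries $Y_{ij}$ are i.i.d. with law $P_{\theta_j}$, and the server knows their values $f(Y_{ij})$.*

*Proof.* Cut the positions $1,\dots,m$ into blocks of length $2^{\lceil\log_2(1/u)\rceil}$. For each reported entry in a block, write a 1, its offset, its sign, and the Elias gamma code of its level. This takes $\operatorname{cost}(y)$ bits. End each block with a 0.

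There are at most $mu+1\le k/100+2$ blocks. The flag and the seed take at most $2\log_2d+3$ bits. By (2), these overheads total at most $k/2$, so the message fits.

By (2), a single entry costs at most $k/4$. The last two conditions for usability therefore imply the first. Hence usability depends only on the seed and on the coordinates other than $j$, and is independent of $Y_{ij}$. A usable node reports entry $j$ exactly when it passes, so the server knows $f(Y_{ij})$.

It remains to bound $\nu$. We have $\Pr(j\in\mathcal W)=m/q\ge\pi_r/200$, and for $j'\ne j$,

$$
\Pr(j'\in\mathcal W\mid j\in\mathcal W)=\frac{m-1}{q-1}\le\frac{\pi_r}{100}.
$$

Under $P_p$, the level of a passing entry has mean at most 2. By Jensen's inequality,

$$
\mathbb E_p\operatorname{cost}\le u\big(\log_2(1/u)+6\big)\le6u\ln(e/u).
$$

Moreover, $\sum_{j'}P_{\theta_{j'}}\le dP_0+sP_1\le2dP_p$ as measures. Given $j\in\mathcal W$, the expected cost of the other entries is therefore at most $0.12\,\pi_rr\ln(ed/r)\le k/8$. By Markov's inequality, that cost is at most $k/4$ with probability at least $\frac12$. ∎

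## IV. Examples

### A. Uniform and Laplace Noise

**Corollary 2.** *(a) If $Z$ is uniform on $[-b,b]$ with $b\ge\frac12$, then for every $n$,*

$$
R\asymp\min\Big\{s,\ \frac{bs}{n}+\frac{s^2\ln(4bd/s)}{nk}\Big\}.
$$

*This is attained with $r\asymp\max\{1,s/b\}$.*

*(b) If $Z$ has density $e^{-|z|/\sigma}/(2\sigma)$, put $\bar s=\max\{s,de^{-1/\sigma}\}$. In the regime of Corollary 1,*

$$
R\asymp(1+\sigma^2)\Big(\frac{\bar s}{n}+\frac{\bar s^2\ln(ed/\bar s)}{nk}\Big).
$$

*This is attained with $r\asymp\bar s$.*

*Proof.* Suppose $|\phi|\le B$, with equality on an event of $P_p$-probability $u_1$ such that $u_1B\ge\frac14\mathbb E_p|\phi|$. Convexity gives $\Phi(\delta|\phi|)\le|\phi|\Phi(\delta B)/B$. It follows that

$$
D_r(\delta)\asymp\pi_r\min\{r/d,u_1\}\,\Phi(\delta B),\qquad F_r\asymp\pi_r\min\{r/d,u_1\}\,B^2.\tag{7}
$$

Since $r\pi_r$ is nondecreasing and $\pi_r$ is nonincreasing, the right sides are largest at $r=\max\{1,du_1\}$. At this value, $\pi_r=\min\{1,k/(du_1\ln(e/u_1))\}$.

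In (a), take the event $\{Y>b\}$. Then $B=1/p$, $u_1=p/(2b)$ and $\mathbb E_p|\phi|=1/b$. Since $\ln(1+\delta/p)/\Lambda(\delta)\asymp\min\{1,\delta/p\}$, we obtain $D(\delta)/\Lambda(\delta)\asymp\pi_r\rho(\delta)/(bs)$. Hence $\rho(\delta_*)\asymp\min\{s,bs/(n\pi_r)\}$.

In (b), put $\eta=e^{-1/\sigma}$ and take the event $\{Y\ge1\}$. Then

$$
u_1=\frac{(1-p)\eta+p}{2}\asymp\frac{\bar s}d,\qquad B=\frac{1-\eta}{2u_1},\qquad \mathbb E_p|\phi|=2(1-\sqrt\eta)\le4u_1B .
$$

Now apply Corollary 1 and use $(1-\eta)^{-2}\asymp1+\sigma^2$. ∎

The case $b=\frac12$ is equivalent to the model of [4]. Wider uniform noise changes its communication term only inside the logarithm, and lowers the best $r$. Laplace noise raises the best $r$ from $s$ to $d$.

For Laplace noise with $k\le\bar s$ and $n$ large, (7) and Theorem 2(b) give the cost of the two extreme choices under any decoder. Top-$k$ thresholding loses a factor of order $\ln(ed/k)/\ln(ed/\bar s)$. Random sparsification loses a factor of order $d/(\bar s\ln(ed/\bar s))$. Both factors diverge when, for example, $\bar s=d/\ln d$ and $k\asymp\sqrt d$.

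### B. Gaussian Noise

Let $Z\sim\mathcal N(0,\sigma^2)$ with $\sigma^{-2}=2a\ln(1/p)$, so that smaller $a$ means more noise. For $0<a\le1$, define

$$
\psi(t)=\min\big\{1,(2\sqrt{at}-a)_+\big\},\qquad \gamma^*=\min\Big\{4a,\frac{(1+a)^2}{4a}\Big\}.
$$

For $a>1$, use the definitions for $a=1$.

**Corollary 3.** *Fix $a>0$ and $\gamma\ge0$. Let $p\to0$ with $k=dp^{\gamma+o(1)}$ and $n\ge p^{-3-\gamma}$, subject to (2). With or without interaction, the minimax risk is*

$$
\frac dn\,p^{\,2\psi(\bar\gamma)-\bar\gamma+o(1)},\qquad\bar\gamma=\max\{\gamma,\gamma^*\}.
$$

*It is within a constant factor of the centralized risk if $\gamma<\gamma^*$, and exceeds it by a power of $1/p$ if $\gamma>\gamma^*$.*

*Proof.* Put $u_0=r_0/d=p^{\gamma+o(1)}$. By (6), $F$ equals $\int_0^{u_0}\phi^{*2}$ up to a factor $p^{o(1)}$. The likelihood ratio is $L(y)=p^{-a(2y-1)}$. The score $\phi=(L-1)/(1-p+pL)$ is increasing in $y$ and is at least $-2$.

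Let $a\le1$ and fix $x\in(0,1)$. The event $\{|\phi|\ge p^{-x}\}$ is $\{Y\ge y_x+o(1)\}$, where $y_x=(a+x)/(2a)$. Its $P_p$-probability is

$$
p^{ay_x^2+o(1)}+p^{1+a(y_x-1)_+^2+o(1)}=p^{(a+x)^2/(4a)+o(1)}.
$$

Indeed, if $y_x\ge1$ the second exponent exceeds the first by $1-x$, and if $y_x<1$ then $ay_x^2<1$. Also $|\phi|\le1/p$, and $|\phi|\ge\frac12$ with probability tending to one. Inverting the tail gives $\phi^*(p^t)=p^{-\psi(t)+o(1)}$ for each $t>0$.

Split the integral at the points $p^t$, with $t$ in a fine grid. Since $\phi^*$ is monotone and at most $1/p$, and $\psi$ is continuous,

$$
\int_0^{u_0}\phi^{*2}=p^{-\max_{t\ge\gamma}(2\psi(t)-t)+o(1)}.
$$

The function $2\psi(t)-t$ is nonpositive on $[0,a/4]$. It then increases strictly to a positive maximum at $\gamma^*$, and decreases strictly afterwards. This gives the exponent. If $\gamma<\gamma^*$, the same splitting shows that $\int_{u_0}^1\phi^{*2}=o(\mathbb E_p\phi^2)$, so $F\sim\mathbb E_p\phi^2$.

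Now let $a>1$. On $\{Y\ge1\}$, which has probability at least $p/2$, we have $\phi\ge1/(4p)$. Together with (3), this gives $\int_0^{u}\phi^{*2}\asymp\min\{u,p\}/p^2$ for all $u$, which yields the same conclusions.

In both cases $F\ge p^{\gamma+o(1)}$, so Corollary 1 applies. ∎

The table summarizes the result, with factors $p^{o(1)}$ omitted.

| Noise level | Centralized risk | Bits needed to attain it |
|---|---|---|
| $a\ge1$ | $s/n$ | $s$ |
| $\frac13\le a\le1$ | $\frac dn\,p^{\,2-(1+a)^2/(4a)}$ | $d\,p^{(1+a)^2/(4a)}$ |
| $0<a\le\frac13$ | $\frac dn\,p^{2a}$ | $d\,p^{4a}$ |

The last column applies whenever it exceeds $k_0$. As the noise grows, it falls to $s^{4/3}d^{-1/3}$ at $a=\frac13$, returns to $s$ at $a=\frac14$, and then approaches $d$. The risk itself only worsens with noise. The dip occurs because moderate noise makes most ones ambiguous, so that almost all the remaining information lies in the few that stand clear of the noise. The same exponent $\gamma^*$ describes the ideal feature selection threshold of Donoho and Jin [18], in a problem without communication constraints.

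For $a\le1$ and $\gamma\ge(1+a)^2/(4a)$, the risk is $s^2/(nk)$ up to $p^{o(1)}$, as if there were no noise. For $a<\frac13$ there is also an intermediate phase $4a<\gamma<(1+a)^2/(4a)$, in which the risk is

$$
\frac dn\,p^{\,2a-(\sqrt\gamma-2\sqrt a)^2+o(1)}.
$$

The score has sub-Gaussian norm $p^{-1+o(1)}$, so the sub-Gaussian bound of [7], used in [4], yields only $s^2/(nk)$ up to $p^{o(1)}$. In the intermediate phase, the true risk is polynomially larger than both this bound and the centralized risk.

### C. A Fixed Noise Distribution

**Corollary 4.** *Fix $P_0\ne P_1$ and let $s/d\to0$ in the regime of Corollary 1. If $\chi^2(P_1\|P_0)=\infty$, then $k_0+o(d)$ bits attain the centralized risk up to a constant factor. If $\chi^2(P_1\|P_0)<\infty$ and $k=o(d)$, the ratio of $R$ to the centralized risk diverges.*

*Proof.* In the first case, $\mathbb E_p\phi^2\to\infty$ by Fatou's lemma. Take $u=8/\mathbb E_p\phi^2$. By (3), $\int_u^1\phi^{*2}\le2\phi^*(u)\le4/u$. Hence $F\ge\frac12\mathbb E_p\phi^2$ as soon as $k\ge du\ln(e/u)$, and this quantity is $o(d)$.

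In the second case, let $L=dP_1/dP_0$. Then $\phi^2dP_p\le2(L-1)^2dP_0$ and $P_0\le2P_p$. Thus $\int_0^u\phi^{*2}$ is bounded and tends to zero with $u$, uniformly in $p$. Since $\pi_r\le\min\{1,k/r\}$, we get $F\to0$. On the other hand, $\mathbb E_p\phi^2\ge(\mathbb E_p|\phi|)^2=4\,\mathrm{TV}(P_0,P_1)^2>0$. ∎

## V. Proof of Theorem 1

If $\delta_r=1$, the zero estimate has risk at most $s=\rho(1)$. Otherwise write $\delta=\delta_r$ and $\Lambda=\Lambda(\delta)$, so that $nD_r(\delta)=\Lambda$. Put

$$
\lambda=\ln(1+\delta/p),\qquad\Delta=\min\{\delta,\delta^2/p\}.
$$

Then $|f|\le\lambda$ and $\delta\lambda/\Lambda\le\Delta$. We will show that

$$
\mathbb E(\hat\theta_j-\theta_j)^2\le C\Delta\,(p+\theta_j).\tag{8}
$$

Summing over $j$ proves the theorem, because $\Delta(dp+s)\le3\rho(\delta)$.

*The size of $\mu$.* Level $\ell$ has $P_p$-probability at least $u2^{-\ell}$. By monotonicity of $\phi^*$,

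$$
\mu\ge\mathbb E_p\Phi(\delta\tilde\phi)\ge\sum_{\ell=2}^{\ell_{\max}}u2^{-\ell}\,\Phi\big(\delta\phi^*(u2^{1-\ell})\big)\ge\frac12\int_{u2^{1-\ell_{\max}}}^u\Phi(\delta\phi^*).
$$

The integral over all of $(0,u]$ equals $\Lambda/(n\pi_r)$. The omitted part is at most $2^{1-\ell_{\max}}\Phi(\delta/p)\le\Lambda/(2n)$, since $\delta/p\le2d$. Therefore $\mu\ge\Lambda/(4n\pi_r)$, and Proposition 1 gives

$$
n\nu\mu\ge\Lambda/1600.\tag{9}
$$

*The error given $N\ge1$.* Write $\vartheta=\theta_j$ and condition on the set of usable nodes. Represent their entries as $Y_i^{X_i}$. Here the $X_i$ are i.i.d. $\mathrm{Bern}(\vartheta)$, and the pairs $(Y_i^0,Y_i^1)$ are drawn independently from a maximal coupling of $P_0$ and $P_1$. Then $\tilde\theta_j=\xi+\zeta$, where

$$
\xi=\frac\delta{N\mu}\sum_i\big(f(Y_i^0)-\mathbb E_0f\big),\qquad\zeta=\frac\delta{N\mu}\sum_iX_i\big(f(Y_i^1)-f(Y_i^0)\big).
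$$

We have $\mathbb E\xi=0$ and $\mathbb E\zeta=\vartheta$. For a maximal coupling,

$$
\mathbb E\big(f(Y^1)-f(Y^0)\big)^2\le2\int f^2\,d|P_1-P_0|=2\,\mathbb E_p[f^2|\phi|]\le\frac{2\lambda\mu}{\delta}.
$$

Also $\mathbb E_0f^2\le2\mu$, because $P_0\le2P_p$ and $|f|\le\delta|\phi|$. Hence

$$
\mathbb E(\zeta-\vartheta)^2\le\frac{2\vartheta\delta\lambda}{N\mu}\le2\kappa\Delta\vartheta,\qquad\mathbb E\xi^2\le\frac{2\delta^2}{N\mu}\le2\kappa\delta^2.\tag{10}
$$

If $\delta\le p$, then $\delta^2=\Delta p$, and the conditional risk is at most $4\kappa\Delta(p+\vartheta)$.

Suppose $\delta>p$, so that $\Delta=\delta$, and let $t=(2+\kappa)\delta$. We have

$$
e^f-1-f\le|f|(e^{|f|}-1)\le\delta|f\phi|,
$$

and so $\mathbb E_0e^{f-\mathbb E_0f}\le e^{2\mu}$. Chernoff's bound gives $\Pr(\xi>t+x\delta)\le e^{-\Lambda-N\mu x}$ for $x\ge0$. Integrating and using $e^{-\Lambda}\le p/\delta$, we get

$$
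\mathbb E(\xi-t)_+^2\le\frac{2\delta^2e^{-\Lambda}}{(N\mu)^2}\le2\kappa^2\delta p.
$$

Since $x\mapsto x_+$ is 1-Lipschitz,

$$
|\hat\theta_j-\vartheta|\le|\zeta-\vartheta|+(\xi-t)_++\min\{\vartheta,\,t+|\xi|\}.
$$

By (10), the last term has second moment at most $\vartheta(t+\mathbb E|\xi|)\le\vartheta\delta(2+\kappa+\sqrt{2\kappa})$. In both cases, then, the conditional risk is at most $C(1+\kappa^2)\Delta(p+\vartheta)$.

*Averaging over $N$.* For $N\sim\mathrm{Bin}(n,\nu)$,

$$
\mathbb E[N^{-2};N\ge1]\le\mathbb E\frac6{(N+1)(N+2)}\le\frac6{(n\nu)^2}.
$$

By (9), $\mathbb E[\kappa^2;N\ge1]\le C$. Finally, (3) gives $\mu\le2\delta\lambda$, so (9) also gives $\Pr(N=0)\le1/(n\nu)\le3200\Delta$. The loss on this event is $\vartheta^2\le\vartheta$. This proves (8). ∎

## VI. Proof of Theorem 2

### A. A Data Processing Inequality

We begin with an inequality in the spirit of the weighted Pinsker inequalities of Bolley and Villani [19]. It treats the quadratic and the nearly linear ranges of $\Phi$ at once.

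**Lemma 1.** *Let $A,H\ge0$ and $z>0$ be random variables with $\mathbb E[A+H+z]\le5$, and let $A$ be bounded. Then*

$$
\Phi(\mathbb E[AH])\le5\,\mathbb E\,\frac{\Phi(A)\Phi(H)}{\ln(1+z)}.
$$

*Proof.* Let $K=\max\{A,H,z\}$. The measure with density $K/5$ has mass at most one. Since $\Phi(0)=0$, Jensen's inequality holds for this measure. With (5), it gives

$$
\Phi(\mathbb E[AH])\le25\,\Phi\Big(\mathbb E\Big[\frac K5\cdot\frac{AH}K\Big]\Big)\le5\,\mathbb E\Big[AH\ln\Big(1+\frac{AH}K\Big)\Big].
$$

The function $t\mapsto\ln\ln(1+e^t)$ is concave, because its derivative $x/((1+x)\ln(1+x))$ decreases in $x=e^t$. When $AH>0$, the numbers $\ln A$ and $\ln H$ lie between $\ln(AH/K)$ and $\ln K$, and the two pairs have the same sum. Therefore

$$
\ln(1+AH/K)\,\ln(1+K)\le\ln(1+A)\,\ln(1+H).
$$

Since $K\ge z$, the lemma follows. ∎

Let $g(x)=(1+x)\ln(1+x)-x$. Then

$$
\tfrac12\Phi(|x|)\le g(x)\le2\Phi(|x|)\qquad(x\ge-1).\tag{11}
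$$

For $x\ge0$, this follows from $2x/(2+x)\le\ln(1+x)\le x$. For $-1\le x\le0$, both $g(x)$ and $\Phi(|x|)$ lie in $[x^2/2,x^2]$.

Consider any channel from one entry $Y$ to an output $U$. Let $Q_\vartheta$ be the law of $U$ when $Y\sim P_\vartheta$. By (3), $dQ_\vartheta/dQ_p=1+(\vartheta-p)\mathbb E_p[\phi\mid U]$. With $\delta=|\vartheta-p|$, (11) gives

$$
\mathrm{KL}(Q_\vartheta\|Q_p)\le2\,\mathbb E_p\Phi\big(\delta\,|\mathbb E_p[\phi\mid U]|\big).\tag{12}
$$

**Proposition 2.** *For every channel and every $\vartheta\in[0,1]$ with $\delta=|\vartheta-p|\le\frac12$,*

$$
\mathrm{KL}(Q_\vartheta\|Q_p)\le180\,D(\delta)\Big(1+\frac dk\,I(Y;U)\Big),
$$

*where the mutual information is computed under $Y\sim P_p$.*

*Proof.* We may assume $I(Y;U)<\infty$. Write $D=D(\delta)$ and split $\phi=\phi'+\phi''$, where $\phi'=\phi\,\mathbf 1\{w\le r_0/d\}$. Then

$$
\mathbb E_p\Phi(\delta|\phi'|)=D_{r_0}(\delta)\le D.\tag{13}
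$$

For $w>r_0/d$, take $r=wd$ in (4). Monotonicity of $\phi^*$ gives $D\ge k\,\Phi(\delta\phi^*(w))/(d\ln(e/w))$. Put $z=w^{-1/2}$, so that $\mathbb E_pz=2$ and $\ln(e/w)\le3\ln(1+z)$. Then

$$
\Phi(\delta|\phi''|)\le\frac{3dD}k\ln(1+z).\tag{14}
$$

Let $1+h_U$ be the conditional density of $Y$ given $U$, relative to $P_p$. Fix $U$ and apply Lemma 1 under $P_p$, with $A=\delta|\phi''|$ and $H=|h_U|$. Its hypothesis holds because $\mathbb E_pA\le1$ and $\mathbb E_pH\le2$. By (14) and (11),

$$
\Phi\Big(\delta\Big|\int\phi''h_U\,dP_p\Big|\Big)\le\frac{15dD}k\int\Phi(|h_U|)\,dP_p\le\frac{30dD}k\int g(h_U)\,dP_p .
$$

The last integral has mean $I(Y;U)$ over $U$. Since $\mathbb E_p\phi=0$,

$$
\mathbb E_p[\phi\mid U]=\mathbb E_p[\phi'\mid U]-\mathbb E_p\phi'+\int\phi''h_U\,dP_p.
$$

Convexity and (5) give $\Phi(x_1+x_2+x_3)\le3\sum_i\Phi(x_i)$. By Jensen's inequality and (13), each of the first two terms contributes at most $D$. Therefore

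$$
\mathbb E_p\Phi\big(\delta|\mathbb E_p[\phi\mid U]|\big)\le6D+\frac{90dD}kI(Y;U),
$$

and (12) completes the proof. ∎

If $k\ge d$, then $\phi''=0$ and the bound holds without the mutual information term. This justifies the remark about the centralized risk in Section II.

### B. From Estimation to Recovery

Write $|v|$ for the Hamming weight of $v$.

**Lemma 2.** *Let $V\in\{0,1\}^d$ have i.i.d. $\mathrm{Bern}(\tau)$ entries, where either $\tau=\frac12$ or $\tau d\ge64$. Let $\theta(v)=\theta^0+bv\in[0,1]^d$ with $b\ge\delta>0$, and suppose $\theta(v)\in\Theta$ whenever $|v|\le2\tau d$. Draw the samples from $\theta(V)$. If every estimate $\hat V$ based on the messages has $\mathbb E|\hat V\oplus V|\ge\tau d/8$, then every $\hat\theta$ has worst-case risk at least $\tau d\delta^2/64$ over $\Theta$.*

*Proof.* Let $\hat\theta$ have worst-case risk $R'$, and let $\hat V$ minimize $\|\hat\theta-\theta(v)\|_2$ over $|v|\le2\tau d$. If $|V|\le2\tau d$, the triangle inequality gives $\delta^2|\hat V\oplus V|\le4\|\hat\theta-\theta(V)\|_2^2$. Otherwise

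$$
|\hat V\oplus V|\le2|V|\le\frac{4(|V|-\tau d)^2}{\tau d}.
$$

This second case cannot occur if $\tau=\frac12$. If $\tau d\ge64$, it contributes at most $4\le\tau d/16$ to the expectation. Hence $\tau d/8\le4R'/\delta^2+\tau d/16$. ∎

### C. Proof of Part (a)

We bound an average error, so we may fix any shared randomness. Let $\delta=\varepsilon\delta_*$, where $\varepsilon\le1/256$ is a small universal constant. By (5),

$$
nD(\delta)\le\varepsilon\Lambda(\delta_*)\le\varepsilon\ln(e/\varepsilon)\,\Lambda(\delta).\tag{15}
$$

Put $\delta'=\min\{\delta,p\}$ and $\tau=\delta'/(\delta+\delta')\le\frac12$. Let the $V_j$ be i.i.d. $\mathrm{Bern}(\tau)$, and set

$$
\theta_j(V)=p-\delta'+(\delta+\delta')V_j .
$$

If $|v|\le2\tau d$, then $\sum_j\theta_j(v)\le d(p+\delta')\le s$. If $\delta\le p$, then $\tau=\frac12$. If $\delta>p$, then $\tau d\ge s/(4\delta)\ge64$. So the setting of Lemma 2 applies. We also have

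$$
\tau d\delta^2\ge\rho(\delta)/4,\qquad\Lambda(\delta)\le2\ln(1/\tau).\tag{16}
$$

Consider one node, with entries $Y_1,\dots,Y_d$ and message $M$. The pairs $(V_j,Y_j)$ are i.i.d. Since $\theta_j(V)$ has mean $p$ and $P_\vartheta$ is affine in $\vartheta$, each $Y_j$ has marginal law exactly $P_p$.

We now use a standard single-letterization, as in [20]. Let $U_j=(M,Y_{<j})$, so that $V_j\to Y_j\to U_j$ is a Markov chain. Given $Y_{<j}$, the vector $V_{<j}$ is independent of $(V_j,M)$. Hence

$$
I(V;M)=\sum_jI(V_j;M,V_{<j})\le\sum_jI(V_j;U_j),\qquad\sum_jI(Y_j;U_j)=I(Y;M)\le k\ln2 .
$$

By (5), $(1-\tau)D(\delta')\le(1-\tau)(\delta'/\delta)D(\delta)=\tau D(\delta)$. Applying Proposition 2 to the channel $Y_j\to U_j$ gives

$$
\begin{aligned}
I(V_j;U_j)&=\tau\,\mathrm{KL}(Q_{p+\delta}\|Q_p)+(1-\tau)\,\mathrm{KL}(Q_{p-\delta'}\|Q_p)\\
&\le360\,\tau D(\delta)\Big(1+\frac dkI(Y_j;U_j)\Big).
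\end{aligned}
$$

Summing over $j$, we obtain

$$
I(V;M)\le720\,\tau d\,D(\delta).\tag{17}
$$

The $n$ messages are independent given $V$. By (15)–(17), for small enough $\varepsilon$,

$$
I(V;M_1,\dots,M_n)\le1440\,\varepsilon\ln(e/\varepsilon)\,\tau d\ln(1/\tau)<\tfrac14\tau d\ln(1/\tau).
$$

Suppose some $\hat V$ had $\mathbb E|\hat V\oplus V|\le\tau d/8$. Let $H_2$ be the binary entropy, which satisfies $x\ln(1/x)\le H_2(x)\le x\ln(e/x)$. The rate-distortion bound for a Bernoulli source would give

$$
I(V;\hat V)\ge d\big(H_2(\tau)-H_2(\tau/8)\big)\ge\tfrac14\tau d\ln(1/\tau),
$$

a contradiction. Lemma 2 and (16) now show that the risk is at least $\rho(\delta)/256\ge\varepsilon^2\rho(\delta_*)/256$. ∎

### D. Proof of Part (b)

Put $u=r/d$. Let $U$ equal $Y$ if $w(Y)\le u$, and a blank symbol otherwise. We claim that

$$
\mathbb E_p\Phi\big(\delta|\mathbb E_p[\phi\mid U]|\big)\le2\int_0^u\Phi(\delta\phi^*).
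$$

The passing entries contribute one copy of the integral. If $u\ge\frac12$, the blank contributes at most $\int_u^1\Phi(\delta\phi^*)\le\int_0^u\Phi(\delta\phi^*)$. If $u<\frac12$, then $\mathbb E_p\phi=0$ gives $|\mathbb E_p[\phi\mid w>u]|\le\frac1{1-u}\int_0^u\phi^*$. Jensen's inequality for the measure $dw/(1-u)$ on $(0,u]$ then proves the claim.

Let $U_j$ be the output of this channel on entry $j$. By (12) and the computation in part (a), $I(V_j;U_j)\le8\tau\int_0^u\Phi(\delta\phi^*)$. A message depends only on the random set and on the $U_j$ in it, and the pairs $(V_j,U_j)$ are independent. Hence $I(V;M)\le16\,\tau dD_r(\delta)$. Use this in place of (17), and repeat part (a) with $D_r$ and $\delta_r$. ∎

## VII. Proof of Theorem 3

We use the following inequality of Jayram [21], in the form applied to distributed estimation by Braverman et al. [5]. Here $d_H$ denotes Hellinger distance.

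**Theorem 4 ([21], [5]).** *Let $G_0,G_1$ be two input distributions for a blackboard protocol. For $b\in\{0,1\}^n$, let $\Pi_b$ be the law of the transcript when the inputs are independent and node $i$ draws from $G_{b_i}$. Then, with $e_i$ the $i$th unit vector,*

$$
d_H^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1})\le C\sum_{i=1}^nd_H^2(\Pi_{\mathbf 0},\Pi_{e_i}).
$$

*Proof of Theorem 3.* Fix any shared randomness, and let $T$ be the transcript. Put $\delta=\varepsilon\delta_*/\Lambda(\delta_*)$, with $\varepsilon\le1/256$ small. By (5), $nD(\delta)\le\varepsilon$.

Let $\tau=\frac12\min\{1,p/\delta\}$, let the $V_j$ be i.i.d. $\mathrm{Bern}(\tau)$, and set $\theta_j(V)=p+\delta V_j$. Then $\theta(v)\in\Theta$ whenever $|v|\le2\tau d$, and either $\tau=\frac12$ or $\tau d=s/(4\delta)\ge64$. So the setting of Lemma 2 applies, and $\tau d\delta^2\ge\rho(\delta)/4$.

Fix $j$ and a value $v_{-j}$ of the other coordinates of $V$. Let $G_0$ and $G_1$ be the laws of a sample under $V_j=0$ and $V_j=1$. Passing from $\Pi_{\mathbf 0}$ to $\Pi_{e_i}$ changes only the law of $Y_{ij}$, from $P_p$ to $P_{p+\delta}$. Apply Proposition 2 to the channel $Y_{ij}\to T$. Since $d_H^2\le\mathrm{KL}$, Theorem 4 gives

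$$
d_H^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1})\le C\,D(\delta)\sum_{i=1}^n\Big(1+\frac dk\,I(Y_{ij};T\mid V_{-j}=v_{-j},V_j=0)\Big).
$$

Because $\Pr(V_j=0)\ge\frac12$, the mutual information averaged over $v_{-j}$ is at most $2I(Y_{ij};T\mid V)$. The entries are independent given $V$, so $\sum_{i,j}I(Y_{ij};T\mid V)\le nk\ln2$. The average of the left side over $j$ and $v_{-j}$ is therefore at most $CnD(\delta)\le C\varepsilon$.

Let $t_j$ be the total variation distance between the laws of $T$ given $V_j=0$ and given $V_j=1$. By convexity and $\mathrm{TV}\le\sqrt2\,d_H$, we have $\frac1d\sum_jt_j\le C\sqrt\varepsilon\le\frac12$ for small $\varepsilon$. Every $\hat V$ then satisfies

$$
\mathbb E|\hat V\oplus V|\ge\tau\sum_j(1-t_j)\ge\tau d/2 .
$$

By Lemma 2, the risk is at least $c\rho(\delta_*/\Lambda(\delta_*))$.

Finally, $\rho(x)=dx\min\{x,2p\}$. The ratio $x/\Lambda(x)$ is increasing, and it is at least $x/2$ for $x\le2p$. Hence $\rho(\delta_*/\Lambda(\delta_*))\ge\rho(\delta_*)/(2\Lambda(\delta_*))$. ∎

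## References

[1] A. F. Aji and K. Heafield, "Sparse communication for distributed gradient descent," *EMNLP*, 2017.

[2] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," *NeurIPS*, 2018.

[3] J. Wangni, J. Wang, J. Liu, and T. Zhang, "Gradient sparsification for communication-efficient distributed optimization," *NeurIPS*, 2018.

[4] L. P. Barnes, H. A. Inan, B. Isik, and A. Özgür, "rTop-$k$: A statistical estimation approach to distributed SGD," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, no. 3, pp. 897–907, 2020.

[5] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*, 2016.

[6] Y. Han, A. Özgür, and T. Weissman, "Geometric lower bounds for distributed parameter estimation under communication constraints," *COLT*, 2018.

[7] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, vol. 21, 2020.

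[8] J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi, "Unified lower bounds for interactive high-dimensional estimation under information constraints," arXiv:2010.06562.

[9] L. Barnes et al., "Efficient unbiased sparsification," arXiv:2402.14925.

[10] F. Ye and Y. Fan, "Optimal communication for distributed sparse histogram aggregation," arXiv:2611.04285.

[11] C. Rago, P. Willett, and Y. Bar-Shalom, "Censoring sensors: A low-communication-rate scheme for distributed detection," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 32, 1996.

[12] A. Pensia, V. Jog, and P.-L. Loh, "Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[13] C. Weidmann and M. Vetterli, "Rate distortion behavior of sparse sources," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[14] J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi, "The role of interactivity in structured estimation," *COLT*, 2022.

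[15] J. Konečný and P. Richtárik, "Randomized distributed mean estimation: Accuracy vs. communication," *Front. Appl. Math. Stat.*, vol. 4, 2018.

[16] D. L. Donoho and I. M. Johnstone, "Minimax risk over $\ell_p$-balls for $\ell_q$-error," *Probab. Theory Relat. Fields*, vol. 99, 1994.

[17] J. Acharya, C. L. Canonne, and H. Tyagi, "Inference under information constraints II: Communication constraints and shared randomness," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[18] D. Donoho and J. Jin, "Feature selection by higher criticism thresholding achieves the optimal phase diagram," *Phil. Trans. R. Soc. A*, vol. 367, 2009.

[19] F. Bolley and C. Villani, "Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities," *Ann. Fac. Sci. Toulouse Math.*, vol. 14, 2005.

[20] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

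[21] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," *APPROX-RANDOM*, 2009.
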